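# Distribution-Invariant Differential Privacy in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A privatization mechanism is distribution-invariant if its output has the law of its input, so that methods designed for raw data remain valid. The mechanism of Bi and Shen achieves this for a known distribution by randomizing each record separately. Sums over $n$ records then move by order $\sqrt n$, and matching an unknown joint law takes a hold-out sample of size proportional to $n$. We show that a trusted curator can avoid both losses, even when each record must be released before the next arrives.

For independent records with known laws and bounded features, every Gaussian-noise mechanism for running sums can be converted into a real-time, exactly invariant mechanism. The zero-concentrated privacy parameter grows from $\rho$ to at most $\rho+2\rho^2$, and the largest root mean squared error under the model at most doubles. For sums over time windows, we attain an average squared error of at most $(1+o(1))\log^2n/(\pi^2\rho)$. For fair bits and $\rho\le1$, no private mechanism, invariant or not, improves this leading constant by more than the factor $1-\rho/2$.

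If the true law is an exponential tilt of the assumed law by $\theta$, the whole release is within Kullback–Leibler divergence $O(\|\theta\|^2\log^2n/\rho)$ of raw data, even under adaptive designs. A protected hold-out sample of polylogarithmic size therefore suffices for nondegenerate exponential families with bounded features, and for densities on $[0,1]$ whose logarithm is Hölder with exponent above $1/2$. A second construction gives pure differential privacy. With a short delay, it covers Markov chains whose transition densities are bounded above and below.

*Key words:* Distribution preservation, continual observation, synthetic data, adaptive experiments, hold-out sample.

## 1 INTRODUCTION

Differential privacy (Dwork et al., 2006) limits what a release can reveal about any one person. Many users of a release want individual records that they can analyze with the tools they already have. This matters especially for sequential work. A control chart, a stopping rule or an adaptive trial is calibrated to the law of the raw stream, and added noise can invalidate that calibration.

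Bi and Shen (2021) proposed distribution-invariant privatization (DIP) with such users in mind. DIP replaces each record by a private record with the same distribution and the same identifier. An unknown distribution is estimated from a hold-out sample, which the differential privacy guarantee does not cover. The aim is that downstream analyses reach the conclusions they would have reached on the original data. This aim has two parts: the release should have the right *joint law*, and its statistics should agree with those of the *realized sample*.

Earlier work falls into two groups. The first preserves a law. It includes invariant post-randomization (Gouweleeuw et al., 1998), count mechanisms with a prescribed fixed point (Kohli and Laskowski, 2026), and private sampling (Raskhodnikova et al., 2021; Cheu and Nayak, 2024; Zare Moayedi et al., 2026). Awan and Cai (2020) also match an efficient estimator in a batch release. The second group tracks the statistics of a stream. It includes the tree mechanism (Dwork et al., 2010; Chan et al., 2011), correlated Gaussian noise (Denisov et al., 2022; Fichtenberger et al., 2023; Henzinger et al., 2023), and online synthetic data (He et al., 2024). These methods do not aim to give their outputs the law of the input.

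With a known law and the whole sample at hand, the two parts are easy to combine: release noisy statistics, then draw a sample from its conditional law given them. The difficulty arises in real time. A released record cannot be revised, so its error must be cancelled by later records. Yet those records must be independent of the earlier releases, and the cancellation must not reveal any input. Even without privacy, requiring a causal estimate to have the law of the signal can increase its error (Freirich et al., 2023).

This article shows that, for running sums of bounded features of independent records, the requirement costs almost nothing. When the laws are known, Theorem 1 makes any Gaussian-noise mechanism for running sums exactly invariant. Theorem 2 shows that the result can attain the optimal leading constant for window sums of fair bits at high privacy. Theorem 3 shows that the same mechanism corrects errors in the assumed law along the features. The parameter then has to be known only to accuracy $\sqrt\rho/\log n$, whereas record-wise mechanisms need accuracy $1/\sqrt n$. Theorem 4 treats pure privacy and uniformly mixing Markov chains. To our knowledge, no earlier private mechanism combines real-time release, an exact joint law and polylogarithmic error.

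## 2 RESULTS

### 2.1 Overview of the Proposed Method

The curator chooses a bounded feature map $\phi$ whose sums are to be preserved, and keeps a secret random array called the *reservoir*. When a record arrives, the curator takes three steps.

1. Add the record's features to the reservoir.
2. Draw a new record from the conditional law of the record given this total.
3. Subtract the new record's features from the reservoir, and release the new record.

This exchange leaves the joint law of record and reservoir unchanged, so the release has the right law. Features are conserved, so the accumulated error equals the change in the reservoir total, whose law is the same at all times.

The exchange is a Gibbs step, and its invariance is not new. It is related to Burke's (1956) theorem for queues, the demon algorithm of Creutz (1983), and Gaussian fixed-point walks (Liu et al., 2022; Aden-Ali, 2026). Zhang and Alanwar (2026, Appendix E.1) use it for fair bits without a privacy requirement. Ju et al. (2022) use similar record-wise updates to post-process a private statistic.

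Our chain starts at the confidential data and visits each record once, so its privacy is not automatic. The main contribution is a choice of reservoir that makes it private. Write the covariance of a given privacy noise as $N=H+H^\top$, with $H$ lower triangular, and give the reservoir the covariance $H^\top N^{-1}H$. The effect of all past records then passes through the output of the given private mechanism.

### 2.2 Examples

Table 1 compares the guarantees for binary records. Three further cases show their scope.

*Continuous records.* For independent records from a known continuous distribution, the released records are exactly independent with that distribution. With high probability, their empirical distribution function is within $O(\log^{5/2}n/(n\sqrt\rho))$ of the original one (Corollary 1). For fixed $\rho$, this is far below the sampling error.

*Adaptive logistic regression.* Let each individual give one binary response at a public covariate vector of norm at most one. An arbitrary algorithm may choose that vector from earlier releases. If the curator's coefficient vector is wrong by $\theta$, the probability of any conclusion of the algorithm changes by $O(\|\theta\|\log n/\sqrt\rho)$ (Theorem 3). The records need not be identically distributed, and no repeated measurements are needed.

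*Time series.* For a known finite Markov chain with positive transition probabilities, the released path has exactly the law of the chain. Its transition counts follow the original counts to polylogarithmic error. The release is $\varepsilon$-differentially private and is delayed by $O(\log(2/\varepsilon))$ steps, with a constant depending on the chain (Theorem 4).

## 3 DISCUSSION

Fresh simulation from a known law is invariant and perfectly private. However, it neither agrees with the data nor corrects a wrong model. In our construction a single quantity, the variance of the reservoir total, controls both properties. This is why accurate running sums lead to a small hold-out sample.

The results have several limits. The curator is trusted, the horizon is fixed, and design points are public. Exact invariance requires the correct law; otherwise we obtain divergence bounds. Accuracy is proved for data generated by the model, whereas privacy holds for all inputs. The sharp constant concerns the average over windows, and we do not claim that our hold-out sizes are optimal. Each release requires a draw from a reweighted distribution, which may be expensive on a large domain. No numerical study is reported.

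Natural next questions are whether polylogarithmic error is possible on arbitrary input streams, and whether the delay can be removed for inhomogeneous Markov chains.

## 4 METHODS

### 4.1 Differential Privacy

All spaces are standard Borel, logarithms are natural unless indicated, $n\ge3$, and $0<\rho\le1$. The norm $\|\cdot\|$ is Euclidean.

At each time $t=1,\dots,n$, an analyst chooses a design point $w_t$, using earlier releases and the analyst's own randomness. Individual $t$ supplies a record $Z_t$. The curator releases $\tilde Z_t$ before time $t+1$. Under the model, $Z_t$ has conditional law $F_t=F(\cdot\mid w_t)$ given everything generated so far. Taking $w_t=t$ gives arbitrary independent records.

For privacy, an individual is a fixed table of responses, one for each design point. Two inputs are *adjacent* if they differ in one individual. The *transcript* is $(w_t,\tilde Z_t)_{t\le n}$. Let $D_\gamma$ denote the Rényi divergence of order $\gamma$, so that $D_1$ is the Kullback–Leibler divergence.

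**Definition 1** (Dwork et al., 2006; Bun and Steinke, 2016). Let $Q,Q'$ be the transcript laws for any analyst and any two adjacent inputs. A mechanism is *$\varepsilon$-differentially private* if always $Q\le e^\varepsilon Q'$. It is *$\rho$-zero-concentrated differentially private* ($\rho$-zCDP) if always $D_\gamma(Q\|Q')\le\gamma\rho$ for all $\gamma\ge1$.

**Definition 2.** A mechanism is *exactly invariant* if, under the model and for every analyst, the transcript has the law it would have if each $Z_t$ were released unchanged.

We use three standard facts (Bun and Steinke, 2016). Post-processing cannot increase $D_\gamma$. If the conditional laws at step $i$, given any common history, have divergence at most $\gamma\rho_i$, then the joint laws have divergence at most $\gamma\sum_i\rho_i$. Finally, normal laws with a common covariance $V$ and mean difference $v$ have divergence $\gamma v^\top V^{-1}v/2$.

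Accuracy refers to features $\phi_t(z)=\phi(w_t,z)\in\mathbb R^d$, scaled so that
$$\|\phi_t(z)-\phi_t(z')\|\le1\quad\text{for all }z,z'.$$
The *running error* is
$$S_t=\sum_{u\le t}\Delta_u,\qquad \Delta_u=\phi_u(Z_u)-\phi_u(\tilde Z_u),\qquad S_0=0 .$$

### 4.2 Implications of Record-wise Privatization

Call a mechanism *record-wise* if, given the hold-out sample, it passes the records through independent $\varepsilon$-differentially private channels. DIP is of this kind. The next lemma shows why a mechanism with memory is needed.

**Lemma 1.** *Let the records be independent Bernoulli$(p)$ variables, let $\phi(z)=z$, and consider a record-wise mechanism with binary outputs.*

*(a) If $p=1/2$ is known, there is no hold-out sample, and the mechanism is exactly invariant, then $ES_t^2\ge t/(1+e^\varepsilon)$.*

*(b) Suppose $p$ is unknown and the hold-out sample has $m$ records, where $1\le m\le n/\{32(1+e^\varepsilon)\}^2$. Then, for some $p\in[1/2,5/8]$, the laws of the released and raw samples are more than $1/4$ apart in total variation.*

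### 4.3 Theoretical Justification

In this subsection $F$ is known. Invariance rests on the following exchange.

**Lemma 2.** *Let $Z\sim F$ and $A\sim\pi$ be independent, where $\pi$ is a bounded positive density on a Euclidean space. Let $\psi$ be a measurable map into that space. Given $(Z,A)$, draw $\tilde Z$ from the law proportional to*
$$\pi\{A+\psi(Z)-\psi(y)\}\,F(dy),$$
*and put $\tilde A=A+\psi(Z)-\psi(\tilde Z)$. Then $(\tilde Z,\tilde A)$ has the law of $(Z,A)$.*

*The conversion.* Let $(\zeta_0,\dots,\zeta_n)$ be a centered Gaussian vector with $\operatorname{Var}\zeta_t=s$ for every $t$. Assume that the increments $\zeta_t-\zeta_{t-1}$ have a nonsingular covariance matrix $N$. Define
$$H_{tu}=\begin{cases}N_{tu},&u<t,\\ N_{tt}/2,&u=t,\\ 0,&u>t,\end{cases}\qquad G=H^{-1}.$$
Let $\xi$ be an $n\times d$ array whose columns are independent copies of the increments, and write $\xi_t$ for its rows. At time $t$ the curator computes
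$$g_t=\sum_{u\le t}G_{tu}\xi_u+\sum_{u<t}G_{tu}\Delta_u\tag{1}$$
and draws $\tilde Z_t$ from the law proportional to
$$\exp\big\{\langle g_t,\phi_t(y)\rangle-G_{tt}\|\phi_t(y)-\phi_t(Z_t)\|^2\big\}\,F_t(dy).\tag{2}$$
The second sum in (1) feeds back past errors. The first is noise with covariance $G+G^\top$, a relation familiar from the fluctuation–dissipation theorem (Kubo, 1966).

**Theorem 1.** *The mechanism (1)–(2) has the following properties.*

*(a) It is exactly invariant.*

*(b) It is zCDP with parameter*
$$\max_t\left\{\frac{(N^{-1})_{tt}}2+\frac1{2N_{tt}^2}\right\}\le\rho_0+2\rho_0^2,\qquad\text{where }\rho_0=\tfrac12\max_t(N^{-1})_{tt}.$$

*(c) Under the model, $S_t=M_t-M_0$, where each $M_t$ has law $\mathcal N(0,s'I_d)$ for a constant $s'\le s$.*

The equal-variance condition is no restriction. Take any $\rho_0$-zCDP mechanism that adds a fixed centered Gaussian vector to the running sums of inputs in $[0,1]$, and let $s$ be its largest variance. Add independent noise to raise every variance to $s$, and take an independent $\zeta_0\sim\mathcal N(0,s)$. The noisy increments are a randomized post-processing of that mechanism. Hence $N$ is nonsingular and $(N^{-1})_{tt}\le2\rho_0$. Theorem 1 now gives an exactly invariant mechanism with root mean squared error at most $2\sqrt s$ in each coordinate.

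*Optimal accuracy.* We use a stationary version of the square-root noise of Fichtenberger et al. (2023). Put
$$b_i=4^{-i}\binom{2i}{i},\qquad\beta=\sum_{i=0}^{n-1}b_i^2\le1+\frac{1+\log n}{\pi},\qquad\kappa=\frac\beta{2\rho}+\frac1\beta .$$
With independent standard normal variables $(e_i)_{i\in\mathbb Z}$, set
$$\zeta_t=\sqrt\kappa\sum_{i=0}^{n-1}b_ie_{t-i},\qquad\text{so that}\qquad s=\frac{\beta^2}{2\rho}+1.\tag{3}$$
The average squared error over all windows is
$$\mathcal E=\frac1{d(n+1)^2}\sum_{u,t=0}^nE\|S_t-S_u\|^2 .$$
For a general mechanism, $\mathcal E$ denotes the same average for any estimates of the window sums computed from its output.

**Theorem 2.** *(a) With the noise (3), the mechanism (1)–(2) is exactly invariant and $\rho$-zCDP. Under the model, $\mathcal E\le\beta^2/\rho+2$.*

*(b) Let the records be independent fair bits, let $\phi(z)=z$, and suppose $\rho n\ge\log n$. Every $\rho$-zCDP mechanism, even one that is neither real-time nor invariant, satisfies*
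$$\mathcal E\ge\frac{\log^2(\rho n/\log n)}{\pi^2\rho\,\{(1-\rho/2)^{-1}+2/\log n\}}.$$

*In particular, let $n\to\infty$ and $\rho\to0$ with $\log(1/\rho)=o(\log n)$. The optimal $\mathcal E$ for fair bits is then $(1+o(1))\log^2n/(\pi^2\rho)$, with or without the requirement of real-time exact invariance.*

Part (b) is a version for random inputs of the singular value bounds of Li and Miklau (2013) and Henzinger et al. (2023). Suitable features also give a guarantee in the univariate setting of DIP.

**Corollary 1.** *Let the records be independent with a known continuous distribution function $F$ on $\mathbb R$. There is a real-time, exactly invariant, $\rho$-zCDP mechanism such that, with probability at least $1-1/n$,*
$$\max_{t\le n}\sup_z\Big|\sum_{u\le t}\big(1\{Z_u\le z\}-1\{\tilde Z_u\le z\}\big)\Big|\le C\,\frac{\log^{5/2}n}{\sqrt\rho},$$
*where $C$ is an absolute constant.*

### 4.4 The Proposed Method

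Now suppose that the curator uses $F$, while the records follow the *tilt*
$$F_\theta(dz\mid w)\propto e^{\langle\theta,\phi(w,z)\rangle}F(dz\mid w),\qquad\theta\in\mathbb R^d.\tag{4}$$
Privacy is unaffected. For a given analyst, let $P_\theta$ be the transcript law when raw records are released, and let $Q_\theta$ be the transcript law under the mechanism.

**Theorem 3.** *For the mechanism (1)–(2), every analyst, every $\theta$ and every $\gamma\ge1$,*
$$\max\{D_\gamma(Q_\theta\|P_\theta),\,D_\gamma(P_\theta\|Q_\theta)\}\le\gamma s\|\theta\|^2/2 .$$
*The same bound holds between the joint law of $(w_t,Z_t,\tilde Z_t)_{t\le n}$ and the corresponding law for a curator who uses $F_\theta$.*

The bound does not involve $d$, and it involves $n$ only through $s$. The last assertion transfers the accuracy guarantees of Section 4.3 to a slightly wrong model. These facts lead to Algorithm 1.

**Algorithm 1** (Real-time invariant privatization)

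- **Input:** a hold-out sample of size $m$, a feature map $\phi$, the horizon $n$, and $\rho$.
- Compute a $\rho$-zCDP estimate $\hat F$ from the hold-out sample.
- Generate the noise (3) and form $G$.
- For $t=1,\dots,n$: receive $(w_t,Z_t)$, compute (1), and release a draw from (2) with $\hat F$ in place of $F$.

Since $H$ is triangular Toeplitz, the last two steps need $O(n^2d)$ arithmetic operations and $n$ draws from (2).

**Corollary 2.** *Let $0<\alpha<1$, and let $s$ be as in (3). In each case below, $\phi$ and $\hat F$ can be chosen so that Algorithm 1 is $\rho$-zCDP for all $m+n$ individuals, and its transcript law is within $\alpha$ of the raw transcript law in total variation.*

*(a) The model is (4), with $\theta$ in a closed convex set $\Theta$, and the analyst is arbitrary. The hold-out records are independent and have fixed design points. Their average feature covariance is at least $\lambda I_d$ throughout $\Theta$, for some $\lambda>0$. The hold-out size satisfies*
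$$m\ge\max\{d/\rho,\ s/(4\lambda^2\alpha^2)\}.$$

*(b) All records are independent with a density $f$ on $[0,1]$. It satisfies $|\log f(z)-\log f(z')|\le B|z-z'|^a$, with known $B$ and $a\in(1/2,1]$. For a constant $C_{a,B}$,*
$$m\ge C_{a,B}\,(s/\alpha^2)^{(4a+2)/(2a-1)}.$$

### 4.5 Pure Privacy and Dependent Records

A cascade of Laplace reservoirs gives pure privacy, the notion used by Bi and Shen. Its schedule follows the tree mechanism, and the Appendix describes it in full.

The cascade also applies to a Markov chain started at a fixed public state $Z_0$. We assume that the chain has transition densities $p_t$ with respect to probability measures $\nu_t$, and that
$$1/K\le p_t(z,z')\le K\quad\text{for all }t,z,z'.\tag{5}$$
For a chain, the features may depend on transitions, and $\Delta_t=\phi_t(Z_{t-1},Z_t)-\phi_t(\tilde Z_{t-1},\tilde Z_t)$ with $\tilde Z_0=Z_0$. Adjacent inputs differ in one state. The tilt by $\theta$ multiplies the path law by $\exp\langle\theta,\sum_t\phi_t\rangle$ and normalizes it.

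**Theorem 4.** *Let $0<\varepsilon\le1$ and $L=\lceil\log_2n\rceil$. Suppose that the range of each $\phi_t$ has $\ell_1$-diameter at most one.*

*(a) In the setting of Section 4.1, put $r=0$ and $\eta=\varepsilon/(4L+2)$. There is a real-time, exactly invariant, $\varepsilon$-differentially private mechanism.*

*(b) For a known chain satisfying (5), put*
$$r=1+\lceil K\log(8K^2/\varepsilon)\rceil,\qquad\eta=\frac{\varepsilon}{6(r+1)(2L+1)}.$$
*There is an $\varepsilon$-differentially private mechanism whose output has exactly the law of the chain, and which computes $\tilde Z_t$ from the records up to time $t+r$.*

*For these mechanisms, under the model, every coordinate of $S_t$ has root mean square at most $r+\sqrt{8(L+1)}/\eta$. If the true law is instead the tilt by $\theta$, with $\|\theta\|_\infty\le\eta/2$, then*
$$D_1(Q_\theta\|P_\theta)\le2(L+1)\|\theta\|^2/\eta^2 .$$

In case (a) the error is $O(\log^{3/2}n/\varepsilon)$, the same order as for the tree mechanism.

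## Table

| Mechanism | Output has the input's law | Root mean squared error of running sums | Hold-out size for unknown $p$ |
|---|---|---|---|
| Record-wise, including DIP | yes | $\Omega(\sqrt n)$ | $\Omega(n)$ |
| Tree mechanism | no | $O(\log^{3/2}n)$ | not applicable |
| Square-root Gaussian noise (zCDP) | no | $O(\log n)$ | not applicable |
| Proposed method (zCDP) | yes | $O(\log n)$ | $O(\log^2n)$, protected |

**Table 1. Guarantees for $n$ Bernoulli$(p)$ records at a fixed privacy level.** The two middle columns take $p=1/2$ as known. The last column asks for a fixed total variation error of at most $1/4$ for the whole release, uniformly over $p\in[1/4,3/4]$.

## Appendix

### Technical details of the Laplace cascade

Let $\pi(a)\propto e^{-\eta\|a\|_1}$ on $\mathbb R^d$. Start with independent reservoirs $A_0,\dots,A_L\sim\pi$. At each time $t$, perform a record step and then the reservoir steps.

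*Record step, case (a).* Apply Lemma 2 to $(Z_t,A_0)$, with $F=F_t$ and $\psi=\phi_t$. Release $\tilde Z_t$.

*Record step, case (b).* Keep a working path $V$, initially equal to $Z$, and write $\Phi(V)=\sum_j\phi_j(V_{j-1},V_j)$. Apply Lemma 2 to the block $(V_t,\dots,V_{\min(t+r-1,n)})$ and $A_0$. Here $F$ is the chain's conditional law of the block given the rest of $V$, and $\psi$ is $\Phi$ as a function of the block. Overwrite the block and release $\tilde Z_t=V_t$. By the Markov property, this step involves only positions $t-1,\dots,t+r$.

*Reservoir steps.* For $j=0,\dots,L-1$ in increasing order, exchange the pair $(j,j+1)$ if $2^j$ divides $t$. To do so, put $x=A_j+A_{j+1}$ and draw a new $A_j$ with density proportional to $\pi(a)\pi(x-a)$. Then set $A_{j+1}=x-A_j$. This is Lemma 2 with $\psi$ the identity.

### Proofs

#### Proof of Lemma 1

Given the hold-out sample, write $P(\tilde Z_t=1\mid Z_t)=c_t+\lambda_tZ_t$. Privacy gives $|\lambda_t|\le\lambda:=(e^\varepsilon-1)/(e^\varepsilon+1)$.

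In (a), the $\Delta_t$ are independent and centered, and $E\Delta_t^2=(1-\lambda_t)/2\ge1/(1+e^\varepsilon)$.

In (b), take $p=1/2$ and $p'=1/2+1/(8\sqrt m)$. The two hold-out laws have Kullback–Leibler divergence at most $1/16$. By Pinsker's inequality, they can be coupled to agree with probability at least $3/4$. When they agree, the conditional expectations of the released sample mean differ by at most $\lambda(p'-p)$.

Put $h=(1-\lambda)(p'-p)/4$, so that $nh^2\ge4$. For one of the two parameters, with probability at least $3/8$, this conditional expectation is at least $2h$ from the parameter. By Chebyshev's inequality, the released mean is then at least $h$ from the parameter with overall probability at least $(3/8)(15/16)$. For raw data this probability is at most $1/16$. The difference exceeds $1/4$. ∎

#### Proof of Lemma 2

Put $X=A+\psi(Z)$. The pair $(Z,X)$ has law $\pi\{x-\psi(z)\}F(dz)\,dx$. Thus $\tilde Z$ is drawn from the conditional law of $Z$ given $X$, and $(\tilde Z,X)$ has the law of $(Z,X)$. Apply the map $(z,x)\mapsto(z,x-\psi(z))$ to both pairs. ∎

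#### Proof of Theorem 1

Put $\Sigma=H^\top N^{-1}H$. Since $N=H+H^\top$,
$$\Sigma^{-1}=GNG^\top=G+G^\top.\tag{6}$$

**Part 1: Invariance.** Define the $n\times d$ array $A^{(0)}=H^\top N^{-1}\xi$. Its density is
$$\pi(A)\propto\exp\{-\operatorname{tr}(A^\top\Sigma^{-1}A)/2\},$$
and $\Sigma^{-1}A^{(0)}=G\xi$. Obtain $A^{(t)}$ from $A^{(t-1)}$ by adding $\Delta_t$ to row $t$.

The matrix $G$ is lower triangular. So (6) gives $(\Sigma^{-1})_{tu}=G_{tu}$ for $u<t$, and $(\Sigma^{-1})_{tt}=2G_{tt}$. Hence row $t$ of $\Sigma^{-1}A^{(t-1)}$ is exactly $g_t$. Adding a vector $v$ to row $t$ of $A^{(t-1)}$ therefore multiplies $\pi$ by
$$\exp\{-\langle g_t,v\rangle-G_{tt}\|v\|^2\}.$$
Taking $v=\phi_t(Z_t)-\phi_t(y)$ shows that (2) is the exchange of Lemma 2, where $\psi(z)$ has $\phi_t(z)$ in row $t$ and zeros elsewhere.

Suppose that $A^{(t-1)}$ has law $\pi$ and is independent of the earlier transcript and the analyst's randomness. This holds for $t=1$. Condition on these variables, which fixes $w_t$. Then $(Z_t,A^{(t-1)})\sim F_t\otimes\pi$, and Lemma 2 gives $(\tilde Z_t,A^{(t)})\sim F_t\otimes\pi$. This continues the induction. It also shows that $\tilde Z_t$ has conditional law $F_t$, which proves (a).

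**Part 2: Privacy.** We may fix the analyst's randomness. Enlarge the transcript by revealing
$$W_t=\phi_t(Z_t)+\xi_t$$
just before $\tilde Z_t$. Consider two inputs that differ in individual $u$.

Write $N=JJ^\top$ with $J$ lower triangular. Given the enlarged history, revealing $W_t$ is equivalent to revealing row $t$ of $J^{-1}W$. That row equals $\sum_{v\le t}(J^{-1})_{tv}\phi_v(Z_v)$ plus a fresh standard normal vector. At a common history the design points agree, so the two means differ in norm by at most $|(J^{-1})_{tu}|$. As in Denisov et al. (2022), these steps together contribute at most
$$\frac\gamma2\sum_t(J^{-1})_{tu}^2=\frac\gamma2(N^{-1})_{uu}$$
to $D_\gamma$.

Next, the vector
$$c_t=\sum_{v\le t}G_{tv}W_v-\sum_{v<t}G_{tv}\phi_v(\tilde Z_v)$$
is a function of the enlarged history, and $g_t=c_t-G_{tt}\phi_t(Z_t)$. Up to a term free of $y$, the exponent in (2) is
$$\langle c_t,\phi_t(y)\rangle-G_{tt}\|\phi_t(y)\|^2+G_{tt}\langle\phi_t(Z_t),\phi_t(y)\rangle .$$
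Given the enlarged history, the law of $\tilde Z_t$ thus depends on the input only through $Z_t$. For $t\ne u$, the two conditional laws coincide.

For $t=u$, their density ratio is proportional to $e^{h(y)}$, where the range of $h$ has length at most $G_{uu}=2/N_{uu}$. We use the bounded-range argument of Cesar and Rogers (2021). The cumulant generating function $\Lambda$ of $h$ under the second law satisfies $\Lambda''\le G_{uu}^2/4$. So $\Lambda(x)-G_{uu}^2x^2/8$ is concave and vanishes at zero. For $\gamma>1$, the divergence at this step is therefore
$$\frac{\Lambda(\gamma)-\gamma\Lambda(1)}{\gamma-1}\le\frac{\gamma G_{uu}^2}8=\frac{\gamma}{2N_{uu}^2}.$$
The case $\gamma=1$ follows by taking a limit. Composition and post-processing give the first bound in (b). The second follows from $1/N_{uu}\le(N^{-1})_{uu}\le2\rho_0$.

**Part 3: Accuracy.** Let $M_t$ be the sum of the rows of $A^{(t)}$. Then $S_t=M_t-M_0$. By Part 1, $M_t\sim\mathcal N(0,s'I_d)$ with $s'=\mathbf 1^\top\Sigma\mathbf 1$.

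To bound $s'$, consider one column of the noise. Since $\zeta_t$ and $\zeta_{t-1}$ have equal variances,
$$(H\mathbf 1)_t=\operatorname{Cov}\Big(\zeta_t-\zeta_{t-1},\ \frac{\zeta_t+\zeta_{t-1}}2-\zeta_0\Big)=-\operatorname{Cov}(\xi_t,\zeta_0).$$
Consequently,
$$\mathbf 1^\top\Sigma\mathbf 1=\operatorname{Cov}(\zeta_0,\xi)\,N^{-1}\operatorname{Cov}(\xi,\zeta_0)=\operatorname{Var}E(\zeta_0\mid\xi)\le s.\tag{7}$$
This proves (c). ∎

#### Proof of Theorem 2

**Part 1: Upper bound.** The $b_i$ are the coefficients of $(1-x)^{-1/2}$, so $\sum_{i\le j}b_ib_{j-i}=1$ for every $j$. The bound on $\beta$ follows from $b_i^2\le1/(\pi i)$ for $i\ge1$.

Write the increments of (3) as $Ue$, so that $N=UU^\top$. Increment $t$ contains $e_t$ with coefficient $\sqrt\kappa$, and contains no later $e_v$. Hence $N$ is nonsingular and $N_{tt}\ge\kappa$.

Fix $u$. Put $h_v=b_{v-u}/\sqrt\kappa$ for $u\le v\le n$, and $h_v=0$ otherwise. Adding $h$ to $e$ adds $1\{t\ge u\}$ to $\zeta_t$, so $Uh$ is the $u$th unit vector. Since $U^\top(UU^\top)^{-1}U$ is an orthogonal projection,
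$$(N^{-1})_{uu}\le\|h\|^2\le\beta/\kappa .$$
By Theorem 1 and $\kappa\ge\beta/(2\rho)$, the privacy parameter is at most
$$\frac1\kappa\Big(\frac\beta2+\frac1{2\kappa}\Big)\le\frac1\kappa\Big(\frac\beta2+\frac\rho\beta\Big)=\rho .$$
Finally, $\sum_{u,t}\|M_t-M_u\|^2\le2(n+1)\sum_t\|M_t\|^2$. Hence $\mathcal E\le2s=\beta^2/\rho+2$.

**Part 2: Lower bound.** Let $O$ be the output. Conditional expectations minimize squared error, so we may estimate each window sum by its conditional expectation given $O$. Put $R=Z-E(Z\mid O)$ and $C=ERR^\top$. Then $C\preceq I/4$.

Fix all bits except $Z_t$. Let $p$ and $q$ be the output densities for the two values of $Z_t$. The inequality $2(p-q)^2/(p+q)\le(p-q)\log(p/q)$ and zCDP give $\int(p-q)^2/(p+q)\le\rho$. Therefore
$$E\operatorname{Var}(Z_t\mid O,Z_{-t})=\frac14-\frac18E\int\frac{(p-q)^2}{p+q}\ge\frac{1-\rho/2}4 .$$
Every linear combination of the $R_u$ with $u\ne t$ is a function of $(O,Z_{-t})$. So linear prediction of $R_t$ from the other residuals has mean squared error at least $(1-\rho/2)/4$. It follows that $C$ is nonsingular and $(C^{-1})_{tt}\le4/(1-\rho/2)$. Thus $C^{-1}-4I$ is positive semidefinite, with trace at most
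$$\tau=\frac{2\rho n}{1-\rho/2}.$$

Let $x_t=R_1+\dots+R_t$ for $0\le t\le n$. Then $R=Dx$, where $D$ is the $n\times(n+1)$ difference matrix. The kernel of $D$ consists of the constant vectors, so
$$\frac1{(n+1)^2}\sum_{u,t}(x_t-x_u)^2=\frac{2\|x-\bar x\mathbf 1\|^2}{n+1}=\frac{2R^\top(DD^\top)^{-1}R}{n+1}.$$
The matrix $DD^\top$ is tridiagonal with entries $-1,2,-1$. Its eigenvalues are
$$4\sin^2\frac{\pi j}{2(n+1)}\le\Big(\frac{\pi j}{n+1}\Big)^2,\qquad j=1,\dots,n.$$
Let $v_j$ be corresponding orthonormal eigenvectors, and write $v_j^\top C^{-1}v_j=4+\tau_j$. Then $\tau_j\ge0$, $\sum_j\tau_j\le\tau$, and $v_j^\top Cv_j\ge1/(4+\tau_j)$. For $k=\lfloor\rho n/\log n\rfloor$, the Cauchy–Schwarz inequality gives
$$\mathcal E\ge\frac{2n}{\pi^2}\sum_{j\le k}\frac1{j^2(4+\tau_j)}\ge\frac{2n}{\pi^2}\cdot\frac{\log^2(k+1)}{4k+\tau}.$$
This implies (b). The final assertion follows by comparing (a) and (b). ∎

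#### Proof of Corollary 1

Let $L=\lceil\log_2n\rceil$. Use the noise (3) and the features $1\{F(z)\in I\}/\sqrt{2L}$, where $I$ ranges over the dyadic subintervals of $[0,1)$ of lengths $2^{-1},\dots,2^{-L}$. The feature map has diameter at most one.

An interval $[0,i2^{-L})$ with $0<i<2^L$ is a disjoint union of at most $L$ of these intervals. Its count error at time $t$ is therefore $\langle v,M_t-M_0\rangle$, for a vector $v$ with $\|v\|^2\le2L^2$. There are at most $2n(n+1)$ normal variables $\langle v,M_t\rangle$. With probability at least $1-1/(2n)$, all of them are $O(L\sqrt{s\log n})$.

Each of the two samples consists of independent draws from $F$. By Chernoff's bound, with probability at least $1-1/(2n)$, every finest interval contains $O(\log n)$ transformed points of each sample. This extends the bound to all thresholds. Since $s=O(\log^2n/\rho)$, the claim follows. ∎

#### Proof of Theorem 3

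The mechanism uses $\xi$ only through the array $G\xi$. By (6), its columns are independent $\mathcal N(0,\Sigma^{-1})$ vectors.

By (2) and (4), a run with the model $F$ and the array $G\xi$ is identical to a run with the model $F_\theta$ and the array $G\xi-\mathbf 1\theta^\top$. The actual run and the run of a curator who uses $F_\theta$ are thus the same randomized function of two Gaussian arrays. These arrays have a common covariance, and their means differ by $\mathbf 1\theta^\top$. By (7), their divergence in either direction is
$$\frac\gamma2\,\|\theta\|^2\,\mathbf 1^\top\Sigma\mathbf 1\le\frac{\gamma s\|\theta\|^2}2 .$$
Post-processing gives the bound for the joint laws. By Theorem 1(a), the curator who uses $F_\theta$ produces the transcript law $P_\theta$, which gives the first assertion. ∎

#### Proof of Corollary 2

A hold-out individual affects the transcript only through the private estimate $\hat F$. Every other individual is protected by Theorem 2(a), conditionally on $\hat F$.

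Suppose that the law of the stream is the tilt of $\hat F$ by a random vector $\vartheta$ determined by $\hat F$. Theorem 3, Pinsker's inequality and Jensen's inequality bound the total variation error by
$$\tfrac12\big(s\,E\|\vartheta\|^2\big)^{1/2}.\tag{8}$$

**Part 1: Exponential families.** Let $U$ be the sum of the hold-out features plus $\mathcal N(0,I_d/(2\rho))$ noise. It is $\rho$-zCDP. Let $\Psi$ be the sum of the hold-out log-partition functions. Let $\hat\theta$ maximize $\langle U,\cdot\rangle-\Psi$ over $\Theta$, and put $\hat F=F_{\hat\theta}$.

Strong convexity and first-order optimality give
$$m\lambda\|\hat\theta-\theta\|^2\le\langle\nabla\Psi(\hat\theta)-\nabla\Psi(\theta),\hat\theta-\theta\rangle\le\langle U-EU,\hat\theta-\theta\rangle .$$
Moreover, $E\|U-EU\|^2\le m/2+d/(2\rho)\le m$. Hence $\vartheta=\theta-\hat\theta$ satisfies $E\|\vartheta\|^2\le1/(m\lambda^2)$, and (8) is at most $\alpha$.

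**Part 2: Hölder densities.** In this part, implied constants depend only on $a$ and $B$. Note that $e^{-B}\le f\le e^B$.

Choose $j$ with $2^j\le m^{1/(2a+1)}<2^{j+1}$. Form the hold-out histogram on $2^j$ equal bins, and add $\mathcal N(0,1/\rho)$ noise to each count. This is $\rho$-zCDP. Clip the resulting density estimate to $[e^{-B},e^B]$ and call it $\hat f$. Let $\hat F$ have density proportional to $\hat f$.

For large $C_{a,B}$ we have $m/2^j\ge\sqrt m\ge1/\rho$. The bias, sampling variance and noise variance of the histogram then give
$$E\|\log f-\log\hat f\|_{L^2}^2\lesssim2^{-2ja}+\frac{2^j}m+\frac{4^j}{m^2\rho}\lesssim2^{-2ja}.$$

Let $f_k$ be the density obtained by averaging $\log f$ over each of $2^k$ equal bins, exponentiating and normalizing. Choose $k\ge j$ so large that $n\,\mathrm{TV}(f,f_k)\le\alpha/4$ for all admissible $f$. Drawing the stream from $f_k$ changes each of the raw and released laws by at most $\alpha/4$.

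For a dyadic interval $I$ of length $2^{-l}$ with $0\le l<k$, let $h_I$ be the Haar function equal to $\pm1$ on the two halves of $I$. Use the features $c_lh_I$, where
$$c_l^2\propto2^{-l(a-1/2)},\qquad4\sum_{l\ge0}c_l^2=1 .$$
The feature map has diameter at most one. The density $f_k$ is the tilt of $\hat F$ by
$$\vartheta_I=\frac{2^l}{c_l}\int(\log f-\log\hat f)\,h_I .$$

For $l<j$, apply Bessel's inequality at level $l$. For $l\ge j$, the function $\log\hat f$ contributes nothing, and $|c_l\vartheta_I|\le B2^{-la}$. Therefore
$$E\|\vartheta\|^2\lesssim\sum_{l<j}2^{l(a+1/2)}2^{-2ja}+\sum_{l\ge j}2^{-l(a-1/2)}\lesssim m^{-(2a-1)/(4a+2)}.$$
For large $C_{a,B}$, the bound (8) is at most $\alpha/2$. The total error is at most $\alpha$. ∎

#### Proof of Theorem 4

**Part 1: Invariance and accuracy.** Every step of the cascade is an instance of Lemma 2. In case (a), the induction used for Theorem 1 shows that $\tilde Z_t$ has conditional law $F_t$. It also shows that the reservoirs keep the law $\pi^{\otimes(L+1)}$ and stay independent of the transcript.

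In case (b), apply Lemma 2 conditionally on the path outside the block. Each step then preserves the joint law of $(V,A_0,\dots,A_L)$. Position $t$ is never changed after time $t$, so the final path is $\tilde Z$, and it has the law of the chain.

Let $M_t=\sum_jA_j$ after time $t$. Each of its coordinates is centered with variance $2(L+1)/\eta^2$. In case (a), $S_t=M_t-M_0$. In case (b), $\Phi(V)+\sum_jA_j$ is conserved. After time $t$, the path $V$ agrees with $\tilde Z$ up to position $t$, and with $Z$ from position $t+r$ on. Hence $\|S_t-(M_t-M_0)\|_1\le r$. The triangle inequality in $L^2$ gives the accuracy bound.

**Part 2: Tilted laws.** Let $\pi_\theta(a)\propto e^{\langle\theta,a\rangle}\pi(a)$. Tilt the model and all the reservoir densities by $\theta$. In every step the additional exponential factors multiply to a constant, because the step conserves the relevant sum. So the transition rules do not change.

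By Part 1, the cascade is therefore exactly invariant for the tilted model if its reservoirs start from $\pi_\theta$. The actual run differs only in starting from $\pi$. By post-processing,
$$D_1(Q_\theta\|P_\theta)\le(L+1)D_1(\pi\|\pi_\theta)=-(L+1)\sum_{i=1}^d\log\Big(1-\frac{\theta_i^2}{\eta^2}\Big)\le\frac{2(L+1)\|\theta\|^2}{\eta^2}.$$

**Part 3: Privacy in case (a).** Enlarge the transcript by revealing the initial reservoirs, and the new $A_j$ in each exchange $(j,j+1)$. Compare two adjacent inputs at a common enlarged history. Let $\delta_j$ be the difference between the two values of $A_j$.

Suppose that the conserved sum in some step differs by $\delta$ between the runs. Then the unnormalized density and the normalizing constant each change by a factor of at most $e^{\eta\|\delta\|_1}$. The step contributes at most $2\eta\|\delta\|_1$ to the log likelihood ratio.

An exchange $(j,j+1)$ acts linearly on the differences:
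$$(\delta_j,\delta_{j+1})\mapsto(0,\delta_j+\delta_{j+1}).$$
A difference placed in $A_0$ thus moves up the cascade.

It takes part in at most two exchanges of each pair. Indeed, suppose it enters level $j+1<L$ at a multiple of $2^j$. It leaves at the first multiple of $2^{j+1}$ from then on, after at most one further exchange $(j,j+1)$. The top pair is exchanged at most twice in total, since $n\le2^L$.

A difference $\delta$ placed in $A_0$ therefore contributes at most
$$4L\eta\|\delta\|_1\tag{9}$$
over all reservoir steps. By linearity and the triangle inequality, these bounds add for several differences.

In case (a), $A_0$ is revealed after every time step. So only the record step of the changed individual has different conditional laws in the two runs. It contributes at most $2\eta$ and leaves a difference of $\ell_1$-norm at most one. By (9), the total is at most $2\eta+4L\eta=\varepsilon$.

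**Part 4: Privacy in case (b).** Let the inputs differ at position $u$. First suppose that $u>r$, and put $t=u-r$. Enlarge the transcript further by revealing every newly drawn block, except that at time $t$ only $\tilde Z_t$ is revealed. Before time $t$, no step involves position $u$.

At time $t$, position $u$ is the right boundary of the block. Let $q(y,z)$ be the transition density from time $t$ to time $u$. By (5), each one-step kernel dominates $\nu_j/K$, so it contracts total variation by the factor $1-1/K$. Hence
$$|q(y,z)-q(y',z)|\le K(1-1/K)^{r-1},\qquad q\ge1/K,$$
and so
$$\frac{q(y,z)}{q(y',z)}\le1+K^2(1-1/K)^{r-1}\le e^{\varepsilon/8}.$$
Under the chain's conditional law of the block, the density of $V_t$ is thus within a factor $e^{\varepsilon/8}$ of $p_t(V_{t-1},\cdot)$, whatever the right boundary is.

The Laplace weight varies over the block by a factor of at most $e^{\eta(r+1)}$, because $r+1$ features are involved. The release of $\tilde Z_t$ therefore contributes at most $\varepsilon/4+2\eta(r+1)$ to the log likelihood ratio.

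Now fix arbitrary values of the unrevealed part of the block, separately in each run. Three contributions remain.

- After the record step at time $t$, the values of $A_0$ differ by at most $r+1$ in $\ell_1$-norm, since only one old feature and $r$ new features can differ. By (9), this contributes at most $4L\eta(r+1)$.
- At time $t+1$, the block is $\{t+1,\dots,u\}$. It contains every position where the working paths differ. The boundaries and $A_0$ agree, and the conserved sums differ by at most $r+1$. This record step contributes at most $2\eta(r+1)$.
- The new block is revealed, so the working paths agree from then on. The values of $A_0$ again differ by at most $r+1$, which contributes at most $4L\eta(r+1)$.

These bounds hold for every pair of unrevealed values, so they remain valid after averaging over those values in each run. The total is at most
$$\frac\varepsilon4+4\eta(r+1)(2L+1)=\frac\varepsilon4+\frac{2\varepsilon}3<\varepsilon .$$

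If $u\le r$, position $u$ lies in the first block, and we reveal all blocks. The conserved sums at time 1 differ by at most $2\le r+1$. Only the last two contributions arise, so the same bound holds. ∎
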